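# On the convex hull of univariate reformulations of bilinear terms: the size of ideal mixed-integer programming formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** A variable product can be approximated by writing it as a combination of univariate squares and interpolating each square. The resulting mixed-integer programming (MIP) formulations are smaller than bivariate ones, but their continuous relaxations are weaker. We ask what it costs to remove this weakness completely, that is, to describe the convex hull of the model in all of its variables. We consider the standard formulations, in which the interpolation weights are affine functions of the variables. The box is fixed and the approximation error $\varepsilon$ tends to zero. For one product written as a difference of two squares, $O(\varepsilon^{-1/2})$ inequalities suffice. The two common reformulations with three squares require $\Omega(\varepsilon^{-1})$ inequalities for every choice of breakpoints, which is the size of a bivariate formulation. More generally, suppose that the products form a fixed connected graph $G$ and share the squares of their variables. We prove that the three-square reformulations then require $\Omega(\varepsilon^{-(\operatorname{tw}(G)+1)/2})$ constraints, where $\operatorname{tw}(G)$ is the treewidth. This order is attained on the unit cube. The lower bound allows auxiliary variables and arbitrary convex constraints on a bounded number of affine expressions each.

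**Keywords** Bilinear programming · Univariate reformulations · Ideal formulations · Extension complexity · Treewidth

**Mathematics Subject Classification** 90C11 · 90C20 · 90C57 · 52B12

## 1 Introduction

Products of continuous variables occur in models of energy networks, markets and blending processes. To pass such a model to an MIP solver, one replaces each product $xy$ by a piecewise linear (pwl.) function. One may triangulate the domain of $(x,y)$ directly, or first apply one of the identities

$$
\begin{aligned}
\text{Bin1:}\quad xy&=\big(\tfrac{x+y}{2}\big)^2-\big(\tfrac{x-y}{2}\big)^2,\\
\text{Bin2:}\quad xy&=\tfrac12\big((x+y)^2-x^2-y^2\big),\\
\text{Bin3:}\quad xy&=\tfrac12\big(x^2+y^2-(x-y)^2\big)
\end{aligned}
$$

and interpolate each square. Bärmann, Burlacu, Hager and Kleinert [3] compare these options. For an error $\varepsilon$, the univariate models need $O(\varepsilon^{-1/2})$ simplices and the bivariate ones need $\Omega(\varepsilon^{-1})$. On the other hand, the univariate models have looser continuous relaxations. The authors recommend adding the four McCormick cuts. For many products, they also point out that Bin2 and Bin3 can share the squares $x_i^2$.

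The McCormick cuts repair the relaxation in the space of $(x,y,xy)$ at the root node. The usual bivariate formulations achieve more: they are *ideal*, so their relaxation is the convex hull in all variables [20] and remains so when binary variables are fixed. This leads to the question of this article. Can a univariate model be made ideal without losing its advantage in size?

Later work has addressed other aspects of the comparison. In [5], Bin2 and Bin3 are combined with a sawtooth formulation that remains sharp under branching for each single square. In [6], the bounds for bivariate triangulations are refined. In [15], a Bin1 model is found to be slower than a much larger bivariate model of the same function, and weak relaxations are named as a possible cause. Convex hulls of linearly coupled pwl. functions are studied in [4, 14], with complete descriptions for paths of degree-two network nodes and, more generally, under staircase compatibility. For problems of bounded treewidth, dynamic programming gives hull descriptions [12, 21]. The treewidth lower bounds of [1] concern the correlation polytope and determine the exponent up to a constant factor. We know of no superlinear lower bound for the hulls considered here.

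We obtain the following answers for standard formulations (Definition 1).

(i) For one product, the hull of a Bin1 model has a description of linear size in the number of simplices (Theorem 1). On a square with an even number of equidistant simplices, explicit cuts suffice (Proposition 1).

(ii) For Bin2 and Bin3 on a fixed connected graph $G$ of products and a fixed box, the hull requires $\Omega(\varepsilon^{-(\operatorname{tw}(G)+1)/2})$ constraints (Theorem 2). On the unit cube, this is tight up to a constant factor (Corollary 1).

The main result is (ii). The model has only $O(\varepsilon^{-1/2})$ variables, and its univariate parts interact only through the equations $p=x_i\pm x_j$. Nevertheless, no hull description is asymptotically smaller than the one obtained from a full grid on every bag of a tree decomposition.

The proof uses several known ideas. These are the factorization of slack matrices [11, 22], the hyperplane separation bound [17], and the local consistency of parity systems [19] on graphs of large treewidth [2]. Parity systems were used for extension complexity in [9]. Passing from local consistency to size bounds by decomposing rectangles follows [7, 10, 13], and our character sum estimate is of the type in [8]. Two further ingredients are needed here. The first is a rectangle decomposition along linear subspaces that loses nothing in the exponent. The second is a parity system that stays locally consistent when a bounded number of its linear combinations are revealed in full.

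Section 2 introduces the models. In Sect. 3.1 we treat Bin1, in Sect. 3.2 we treat Bin2 and Bin3, and in Sect. 3.3 we discuss consequences for modelling. Section 4 concludes.

## 2 Univariate models and descriptions of their convex hulls

We first fix the models and then the measure of size. We write $[n]=\{1,\dots,n\}$. All boxes have non-empty interior.

### 2.1 Reformulations and standard formulations

Let $G=(V,E)$ be a connected graph with $V=[d]$ and $E\neq\emptyset$. Its edges are the products $x_ix_j$ to be approximated on a box $D\subset\mathbb R^d$. For Bin2 and Bin3, the squares are indexed by $I:=V\cup E$, and we set $r:=|I|$. We define $\ell_i(x)=x_i$ for $i\in V$ and $\ell_e(x)=x_i\pm x_j$ for $e=ij\in E$. The sign may be chosen separately for each edge. We identify linear forms with their coefficient vectors.

For $t\in I$, let $\mathcal T_t$ be a triangulation of the interval $\ell_t(D)$, and let $f_t$ be the corresponding interpolant of $p\mapsto p^2$. The product $x_ix_j$ is approximated by
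$$\pm\tfrac12\big(f_e(\ell_e(x))-f_i(x_i)-f_j(x_j)\big).$$
The triangulations form an *$\varepsilon$-family* if every product is approximated within $\varepsilon$ on $D$. Errors of different squares may cancel. For Bin1 with one product, we use the same notation with $I=\{1,2\}$, $\ell_1=(x+y)/2$ and $\ell_2=(x-y)/2$.

A point $p$ of a triangulated interval is a convex combination of the endpoints of a simplex containing it. The coefficients form the *weight vector* $\lambda(p)$, which is indexed by all breakpoints. We identify an MIP formulation with its set of feasible points.

**Definition 1** An MIP formulation $M$ of a univariate pwl. function with argument $p$ is *standard* if the following hold.

(a) $M$ is a union of line segments, one for each simplex, and $p$ maps each segment bijectively onto its simplex.

(b) Some affine map sends every point of $M$ with argument $p$ to $\lambda(p)$.

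The multiple-choice, incremental, convex-combination and disaggregated convex-combination formulations are standard. So are the logarithmic versions of the last two when the number of simplices is a power of two; see [20]. The sawtooth formulation of [5] does not satisfy (b) in general.

Given standard formulations $M_t$ of the functions $f_t$, the *model* is
$$\mathcal M:=\{(x,(m_t)_{t\in I}) : x\in D,\ m_t\in M_t\text{ has argument }\ell_t(x)\}.$$
The approximate products and the weight vectors $\lambda^t$ are affine functions on $\mathcal M$.

### 2.2 Descriptions, conflicts and treewidth

**Definition 2** A *description of order $q$ and size $N$* of a convex set $Q$ represents $Q$ as an affine image of a set defined by linear equations and $N$ further constraints. Each of these requires $q$ affine functions of the variables to lie in a convex subset of $\mathbb R^q$. The description is *linear* if these constraints are linear inequalities.

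Order three covers the constraints $z\ge p^2$ as well as three-dimensional second-order, exponential and power cones. Every ideal formulation obtained from $\mathcal M$ by adding variables and constraints gives a description of $\operatorname{conv}(\mathcal M)$. Our lower bound uses only the following valid inequalities, where $\lambda^t(B)$ denotes the total weight of a set $B$ of breakpoints.

**Definition 3** A family $(B_t)_{t\in I}$ of sets of breakpoints is a *conflict* if no point of $\mathcal M$ has $\lambda^t(B_t)>0$ for all $t$. For $0<\eta\le1$, a convex set $Q\supseteq\mathcal M$ is *$\eta$-tight* if every conflict satisfies
$$\sum_{t\in I}\lambda^t(B_t)\le r-\eta\quad\text{on }Q.\tag{1}$$

The set $\operatorname{conv}(\mathcal M)$ is $1$-tight, and the bound $r$ is trivial.

Throughout, $w:=\operatorname{tw}(G)+1\ge2$. We use the following form of the theorem of Seymour and Thomas [18]. For all $Z\subseteq V$ with $|Z|<w$, one can choose a component $K(Z)$ of $G-Z$ such that any two chosen components intersect or are joined by an edge.

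## 3 Size of the convex hulls of univariate models

### 3.1 The reformulation with two squares

In Bin1, the pair $(p_1,p_2)=(\ell_1,\ell_2)$ ranges over a rectangle $R$ whose sides have slopes $\pm1$. The two triangulations cut $R$ into quadratically many cells. A network of linear size can nevertheless list them all. The construction uses the prefix–suffix device familiar from sliding-window maxima.

**Theorem 1** *Consider a Bin1 model of one product on any box, with any triangulations of sizes $n_1,n_2$ and standard formulations. Then $\operatorname{conv}(\mathcal M)$ has a linear description of size at most $70(n_1+n_2)$.*

*Proof* Let cell $(i,j)$ be the product of the $i$-th simplex of $\mathcal T_1$ and the $j$-th simplex of $\mathcal T_2$. By Definition 1(a), $\mathcal M$ is the union of affine images of the intersections of the cells with $R$. Call a cell *inner* if it lies in $R$.

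Every other cell that meets $R$ meets a side of $R$. A side of slope $1$ meets at most two cells with a given value of $i+j$. A side of slope $-1$ meets at most two cells with a given value of $i-j$. So there are at most $8(n_1+n_2)$ such cells, and each contributes at most eight vertices.

Let $J_i$ be the set of $j$ for which $(i,j)$ is inner. By convexity, $J_i$ is an interval, and so is $\{i:j\in J_i\}$ for each $j$. Scan the indices $i$ with $J_i\ne\emptyset$ in increasing order. Split them greedily into maximal consecutive groups whose intervals $J_i$ have a common element. Each $j$ occurs in at most two groups. Otherwise it would occur in a whole group and in the first member of the next, contradicting maximality.

We build an acyclic network with a source, a sink, row nodes $i$ and column nodes $j$. For a group with common element $c$, add an auxiliary node for each $j$ occurring in the group. This node has an arc to column $j$ and, if $j\neq c$, an arc to the auxiliary node one step closer to $c$. Row $i$ has arcs to the auxiliary nodes of $\min J_i$ and $\max J_i$ in its group. Thus row $i$ reaches exactly the columns in $J_i$.

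Join the source to row $i$ by two arcs, labelled with the endpoints of the $i$-th segment of $M_1$. Join column $j$ to the sink in the same way, using $M_2$. Finally, add one labelled source–sink arc for each vertex contributed by a cell that is not inner.

The labels map source–sink paths to points of $\mathcal M$, and all vertices of $\operatorname{conv}(\mathcal M)$ arise in this way. Hence $\operatorname{conv}(\mathcal M)$ is a linear image of the unit flow polytope. The number of arcs is at most $4n_1+6n_2+64(n_1+n_2)$. □

In the most common case, no auxiliary variables are needed. The cuts below are of the staircase type studied in [4, 14].

**Proposition 1** *Let $D$ be a square, and let both triangulations in Bin1 be equidistant with $2m$ simplices. Index their breakpoints by $-m,\dots,m$. If $M_1$ and $M_2$ are standard and ideal, then $\operatorname{conv}(\mathcal M)$ is obtained from the continuous relaxation of $\mathcal M$ by adding the $m$ cuts*
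$$\sum_{|i|\ge k}\lambda^1_i+\sum_{|j|\ge m+1-k}\lambda^2_j\le1,\qquad k\in[m].\tag{2}$$

*Proof* In index coordinates, $R=\{|p_1|+|p_2|\le m\}$, and the intersection of $R$ with any cell has integral vertices. So $\operatorname{conv}(\mathcal M)$ is spanned by the pairs of segment endpoints lying over breakpoints $i,j$ with $|i|+|j|\le m$. These pairs satisfy (2).

Conversely, take a point of the relaxation that satisfies (2). Since $M_1$ and $M_2$ are ideal, its two parts are expectations of random segment endpoints. The corresponding breakpoints $i$ and $j$ have distributions $\lambda^1$ and $\lambda^2$. Couple them so that $|i|$ is non-decreasing and $|j|$ is non-increasing in a common uniform random variable. By (2), the events $|i|\ge k$ and $|j|\ge m+1-k$ are then almost surely disjoint for each $k$. Thus $|i|+|j|\le m$ almost surely. □

### 3.2 The reformulations with three squares

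We begin with the upper bound. For the lower bound, we reduce to a grid, construct a signed test density, and show that each constraint of a description can contribute only a little against this density.

#### 3.2.1 An upper bound

**Lemma 1** *Let $D=[0,1]^d$ and $m=\lceil1/(2\sqrt\varepsilon)\rceil$. The equidistant triangulations with spacing $1/m$ form an $\varepsilon$-family for Bin2 and Bin3. With any standard formulations, $\operatorname{conv}(\mathcal M)$ has a linear description of size at most $d(2m+1)^w+2r(4m+1)$.*

*Proof* Each interpolation error lies in $[0,1/(4m^2)]$, which gives the first claim.

Fix one simplex in each triangulation. After scaling by $m$, a vertex of the resulting polytope of points $x$ is the unique solution of equations that assign integer values to some $x_i$ and some $x_i\pm x_j$. Within a connected component of this system, all variables agree up to sign and integer shifts. Uniqueness forces $x_i\in\mathbb Z$ or $2x_i\in\mathbb Z$ for one of them. Hence $\operatorname{conv}(\mathcal M)$ is spanned by points with $x\in\{0,\frac1{2m},\dots,1\}^d$.

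Take a tree decomposition with at most $d$ bags, each of size at most $w$. Introduce a probability distribution on the grid points of each bag, and require adjacent bags to have equal marginals on their intersection. These distributions extend to a joint distribution [12, 21], and they determine the distribution of every $\ell_t(x)$ linearly. Each $\ell_t$ takes at most $4m+1$ values on the grid. Over each value lie at most two points of $M_t$, and two further non-negative variables split the probability between them. □

#### 3.2.2 Reduction to a grid

Let $\underline x$ be the lower corner of $D$ and $\Delta$ its shortest side length. Put
$$h:=40\sqrt\varepsilon,\qquad n:=\lfloor\Delta/h\rfloor-1,\qquad x(z):=\underline x+hz\quad(z\in[n]^d).$$
We assume $n\geq 1$. The next lemma makes the position of the breakpoints irrelevant.

**Lemma 2** *Consider any $\varepsilon$-family. Let $A_t\subseteq\ell_t([n]^d)$, $t\in I$, be sets such that no $z\in[n]^d$ satisfies $\ell_t(z)\in A_t$ for all $t$. Then there is a conflict $(B_t)$ such that, over every $x(z)$, we have $\lambda^t(B_t)=1$ if $\ell_t(z)\in A_t$ and $\lambda^t(B_t)=0$ otherwise.*

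*Proof* Let $s=3\sqrt\varepsilon$. We claim that $(p-s,p+s)$ contains a breakpoint of $\mathcal T_t$ whenever $|p-\ell_t(x(z))|\le3s$ for some $z$.

Choose $x$ with $\ell_t(x)=p$ and $\|x-x(z)\|_\infty\le3s$, and choose an edge $e=ij$ with $t\in\{i,j,e\}$. There are vectors $u,u'$ such that $u,u',u+u'\in\{0,\pm1\}^d$, $\ell_t(u)=1$, $\ell_t(u')=-1$, and each of the other two forms among $\ell_i,\ell_j,\ell_e$ vanishes on $u$ or on $u'$. Let $\Gamma$ be twice the error of the product $x_ix_j$. All four arguments in
$$\Gamma(x)-\Gamma(x+su)-\Gamma(x+su')+\Gamma(x+su+su')$$
lie in $D$, so this expression has absolute value at most $8\varepsilon$. The errors of the other two squares cancel in it. If $f_t$ were affine on $[p-s,p+s]$, its absolute value would be $2s^2=18\varepsilon$. This proves the claim.

For $v\in\ell_t([n]^d)$, choose a simplex of $\mathcal T_t$ containing $p_{t,v}:=\ell_t(\underline x)+hv$. Apply the claim at $p_{t,v}\pm s$ and $p_{t,v}\pm3s$. It shows that the endpoints of the simplex lie within $2s$ of $p_{t,v}$, and that their weights vanish at distance $4s$ or more from $p_{t,v}$.

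Let $B_t$ consist of these endpoints for all $v\in A_t$. Since $4s<h$, the weights over $x(z)$ are as stated. Suppose that some $x\in D$ gave positive weight to every $B_t$. Then there are $v_t\in A_t$ with $|\ell_t(x)-p_{t,v_t}|<4s$. For $z=(v_i)_{i\in V}$ and every edge $e$, we obtain $h|\ell_e(z)-v_e|<12s<h$. Thus $\ell_t(z)=v_t\in A_t$ for all $t$, a contradiction. □

#### 3.2.3 A signed test density

Over any field, let $H(W,L)$ be the space of $k\times d$ matrices that are sums of a matrix with all columns in the subspace $W$ and a matrix with all rows in the subspace $L$. For a function $\varphi$ on $\mathbb F_2^{k\times d}$, let $\varphi_H$ be the part of its Fourier expansion with frequencies in $H$. This is the conditional expectation of $\varphi(Y)$ given all $\langle\Xi,Y\rangle$ with $\Xi\in H$. We use the same notation for trigonometric polynomials on $\mathbb T^{k\times d}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $H$ is a rational subspace. Expectations refer to the uniform distribution.

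We first work modulo two, where Bin2 and Bin3 coincide. For $Y\in\mathbb F_2^{E\times V}$, consider the parity system
$$\sum_{e\ni i}Y_{e,i}=\rho_i\quad(i\in V),\qquad Y_{e,i}+Y_{e,j}=0\quad(e=ij\in E),\tag{3}$$
where $\rho_1=1$ and $\rho_i=0$ otherwise. Adding all equations gives $0=1$. Equation $t$ depends on $Y$ only through $Y\ell_t$.

For $J\subseteq I$ with indicator vector $(J_t)$, let $\Xi_J$ be the coefficient matrix of the sum of the equations in $J$. Its row $e=ij$ is
$$(J_i+J_e)\,\ell_i+(J_j+J_e)\,\ell_j.\tag{4}$$
As $G$ is connected, $\Xi_J=0$ only for $J=\emptyset$ and $J=I$.

**Lemma 3** *To every subspace $L\subseteq\mathbb F_2^d$ with $\dim L<w$, one can assign a set $C(L)\subseteq I$, called its core, such that:*

*(a) any two cores intersect;*

*(b) if all rows of $\Xi_J$ lie in $L$, then $J$ contains $C(L)$ or is disjoint from it;*

*(c) $t\notin C(\operatorname{span}\ell_t)$ for all $t\in I$.*

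*Proof* Let $Z=\{i\in V:\ell_i\in L\}$, so that $|Z|<w$. Let $C(L)$ consist of the vertices of $K=K(Z)$ and the edges with exactly one end in $K$. Two chosen components share a vertex or are disjoint and joined by an edge, which gives (a).

For (b), consider an edge $e=ij$ with $j\in K$. If $i\in K$, then (4) equals neither $\ell_i$ nor $\ell_j$, so $J_i=J_j$. If $i\notin K$, then $\ell_i\in L$ and $\ell_j\notin L$, so $J_e=J_j$. Since $K$ is connected, the indicator of $J$ is constant on $C(L)$.

For (c), a vertex $t$ lies in $Z$. For an edge $t$, we have $Z=\emptyset$ and $C(L)=V$. □

A single copy of (3) is refuted by looking at $|E|$ rows. To hide the contradiction, we take many copies and let each index $t$ choose which copies it obeys.

**Lemma 4** *For every $\delta>0$, there are $k\in\mathbb N$, sets $N_t\subseteq\mathbb F_2^k$ and a real function $\Psi$ on $\mathbb F_2^{k\times d}$ with mean one such that:*

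*(a) no $Y$ satisfies $Y\ell_t\in N_t$ for all $t\in I$;*

*(b) $\Psi_{H(W,L)}\ge0$ whenever $\dim W\le4d^2$ and $\dim L<w$;*

*(c) $\mathbb E\big[\Psi\cdot\mathbf 1\{Y\ell_t\notin N_t\}\big]\le\delta$ for all $t\in I$.*

*Proof* Let $m$ be a large integer. Let $Y$ consist of blocks $Y^b\in\mathbb F_2^{E\times V}$, $b\in[m]^I$, stacked vertically, so that $k=|E|m^r$. For $t\in I$ and $\kappa\in[m]$, impose equation $t$ of (3) on all blocks with $b_t=\kappa$. Let $\nu_{t,\kappa}$ be the density of the uniform distribution on the solutions. Put
$$\nu_t:=\frac1m\sum_{\kappa\in[m]}\nu_{t,\kappa},\qquad\nu_J:=\prod_{t\in J}\nu_t .$$
The function $\nu_t$ depends only on $Y\ell_t$. Define $N_t$ by $\{\nu_t>0\}=\{Y\ell_t\in N_t\}$. For any choice $(\kappa_t)_{t\in I}$, the block $b=(\kappa_t)$ would have to satisfy all of (3). This proves (a).

For $J\ne I$, the equations $t\in J$ in all blocks are linearly independent. Hence $\nu_J$ has mean one. Call $S\subseteq I$ *small* if it contains no core, and define
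$$\Psi^0:=\sum_{S\text{ small}}\ \prod_{t\in S}(\nu_t-1).$$

Fix $H=H(W,L)$ as in (b), and let $a:=d\dim W$. We claim that for small $S$ and $t\in S\cap C(L)$,
$$\big|(\nu_S-\nu_{S\setminus t})_H\big|\le\frac{a2^a}{m}\,(\nu_{S\setminus t})_H.\tag{5}$$

Let $P$ be the space with basis given by the coefficient matrices of the equations in $S$, in all blocks. Let $\pi$ be the coordinate projection of $P$ onto the equations with index $t$. Each block of a matrix in $P\cap H(0,L)$ equals $\Xi_J$ for some $J\subseteq S$. As $S$ is small, Lemma 3(b) gives $t\notin J$. So $\pi$ vanishes on $P\cap H(0,L)$, which has codimension at most $a$ in $P\cap H$. Therefore $\dim\pi(P\cap H)\le a$.

The range of $\pi$ is the direct sum of the spaces $P_\kappa$ spanned by the equations defining $\nu_{t,\kappa}$. Hence $\pi(P\cap H)$ meets at most $a$ of them non-trivially. Call these values of $\kappa$ exceptional.

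Now fix $\kappa_{t'}$ for all $t'\in S\setminus t$. Let $\varphi=\prod_{t'}\nu_{t',\kappa_{t'}}$, and let $P'$ be the span of its equations. Then $\varphi_H$ equals $|P'\cap H|$ on the solutions of the equations in $P'\cap H$, and it vanishes elsewhere. The same holds for $(\varphi\nu_{t,\kappa})_H$ with $(P'+P_\kappa)\cap H$ in place of $P'\cap H$. These two spaces coincide unless $\kappa$ is exceptional. In that case, their dimensions differ by at most $a$, and so $0\le(\varphi\nu_{t,\kappa})_H\le2^a\varphi_H$. Averaging over $\kappa$ and the $\kappa_{t'}$ gives (5).

By Lemma 3(a), all subsets of $I\setminus C(L)$ are small. Their terms in $\Psi^0$ add up to $\nu_{I\setminus C(L)}$. Every other small $S$ contains some $t\in C(L)$. Its term is a signed sum of the differences $\nu_{J\cup t}-\nu_J$ over $J\subseteq S\setminus t$. Thus (5) yields
$$\big|\Psi^0_H-(\nu_{I\setminus C(L)})_H\big|\le\frac{2^{r+a}a}{m}\sum_{J\ne I}(\nu_J)_H.\tag{6}$$

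For $W=0$, the right-hand side vanishes. Taking $L=0$ shows that $\Psi^0$ has mean one. Taking $L=\operatorname{span}\ell_t$ and using Lemma 3(c) gives $\mathbb E[\Psi^0\cdot\mathbf 1\{Y\ell_t\notin N_t\}]=0$.

Let $\theta:=2^{r+4d^3}\cdot4d^3/m$, and choose $m$ so large that $2^r\theta\le\delta$. The function $\Psi^0+\theta\sum_{J\ne I}\nu_J$ satisfies (b) by (6). It satisfies (c) because the added term has mean at most $\delta$. Dividing by its mean, which is at least one, gives $\Psi$. □

The grid lives in $\mathbb Z^d$, so we move this density to the torus.

**Lemma 5** *For every $\delta>0$, there are $k\in\mathbb N$, closed sets $O_t\subseteq\mathbb T^k$ and a real trigonometric polynomial $\Phi$ on $\mathbb T^{k\times d}$ with mean one such that:*

*(a) no $U$ satisfies $U\ell_t\in O_t$ for all $t\in I$;*

*(b) $\Phi_{H(W,L)}\ge0$ for all rational subspaces with $\dim W\le4d^2$ and $\dim L<w$;*

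*(c) $\mathbb E\big[\Phi\cdot\mathbf 1\{U\ell_t\notin O_t\}\big]\le\delta$ for all $t\in I$.*

*Proof* Apply Lemma 4 with $\delta/2$, and embed $\mathbb F_2$ in $\mathbb T$ by $y\mapsto y/2$. Let $O_t$ be the set of points within distance $1/8$ of $N_t/2$ in the maximum norm.

Suppose that $U\ell_t\in O_t$ for all $t$. Round the columns of $U$ to obtain $Y/2$, where $Y\ell_i\in N_i$ for all $i\in V$. For each edge $e$, the point $Y\ell_e/2$ lies within $3/8<1/2$ of $N_e/2$, so $Y\ell_e\in N_e$. This contradicts Lemma 4(a) and proves (a).

Let $F$ be a product of Fejér kernels on $\mathbb T^{k\times d}$ with mass at least $1-\delta/2$ on $\{\|U\|_\infty\le1/16\}$. Define
$$\Phi(U):=\mathbb E_Y\big[\Psi(Y)\,F(U-Y/2)\big].$$
Then $\widehat\Phi(\Xi)=\widehat F(\Xi)\,\widehat\Psi(\Xi\bmod2)$.

Given $H=H(W,L)$, choose bases of $\mathbb Z^k$ and $\mathbb Z^d$ whose initial vectors span $W$ and $L$. In these bases, the integer matrices in $H$ visibly reduce modulo two to a space $\bar H=H(\bar W,\bar L)$ with $\dim\bar W=\dim W$ and $\dim\bar L=\dim L$. Comparing Fourier coefficients gives
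$$\Phi_H(U)=\mathbb E_Y\big[\Psi_{\bar H}(Y)\,F_H(U-Y/2)\big].$$
Here $F_H\ge0$, since it is an average of translates of $F$. This proves (b).

Finally, the expectation in (c) equals $\mathbb E[\Psi g]$, where $g(Y)$ is the probability that $(Y/2+U')\ell_t\notin O_t$ for $U'$ with density $F$. The function $g$ depends only on $Y\ell_t$, and $g\le\mathbf 1\{Y\ell_t\notin N_t\}+\delta/2$. The conditional expectation of $\Psi$ given $Y\ell_t$ is non-negative by Lemma 4(b). So (c) follows from Lemma 4(c). □

#### 3.2.4 Rectangles and matrices of small rank

Let $\omega=(\alpha,\beta)$ be uniformly distributed on $\Omega:=\mathbb T^k\times\mathbb T^{k\times d}$. For $z\in[n]^d$, put
$$U(\omega,z):=\alpha z^\top+\beta .$$
For every fixed $z$, this matrix is uniformly distributed. For a bounded measurable function $T$ on $\Omega\times[n]^d$ and a function $\varphi$ on $\mathbb T^{k\times d}$, write
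$$\langle T,\varphi\rangle:=\mathbb E_\omega\sum_{z\in[n]^d}T(\omega,z)\,\varphi(U(\omega,z)).$$
The following lemma is where the exponent $w$ enters.

**Lemma 6** *Let $\Phi$ be as in Lemma 5, and let $\gamma>0$. There is a constant $C$, independent of $n$, such that all measurable $A\subseteq\Omega$ and all $B\subseteq[n]^d$ satisfy*
$$\langle\mathbf 1_{A\times B},\Phi+\gamma\rangle\ge-Cn^{d-w}.$$

*Proof* Let $\mathcal F$ be the finite set of frequencies of $\Phi$. Let $\mathcal W$ be the family of all sums of column spaces of matrices in $\mathcal F$. For $W\in\mathcal W$, let $j(W)$ be the least number of summands needed, with $j(0)=0$. Put $R(\Xi,W):=\{y^\top\Xi:y\perp W\}$, and note that
$$\Xi\in H(W,L)\iff R(\Xi,W)\subseteq L.$$
Let $\mathcal L$ be the family of all sums of spaces $R(\Xi,W)$ with $\Xi\in\mathcal F$ and $W\in\mathcal W$, including the zero space. Both families are finite and independent of $n$.

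Put $\Lambda:=|B|/n^{d-w}$. If $\mathbb P(A)\Lambda\le\Lambda_0$ for a constant $\Lambda_0\ge1$ chosen below, the claim holds with $C=\Lambda_0\|\Phi\|_\infty$. So assume $\mathbb P(A)\Lambda>\Lambda_0$, and set
$$\tau:=\Lambda^{1/(2d)},\qquad\sigma:=\Lambda^{1/(4d)}.$$

*Partition of $B$.* For $z\in B$, let $b_L(z)$ count the points of $B$ that agree with $z$ on all forms in $L$. Assign $z$ to a space $L\in\mathcal L$ maximizing $b_L(z)\tau^{\dim L}$, and call the resulting parts $B_L$. The maximum is at least $b_0(z)=|B|$. If $\dim L\ge w$, then $b_L(z)\le n^{d-w}$, and so $b_L(z)\tau^{\dim L}\le n^{d-w}\sqrt\Lambda<|B|$. Hence every non-empty part has $\dim L<w$. Moreover,
$$b_{L'}(z)\le b_L(z)/\tau\qquad\text{for }z\in B_L,\ L\subsetneq L'\in\mathcal L.\tag{7}$$

*Partition of $A$.* Write $\mathrm e(s)=e^{2\pi\mathrm is}$. Let $\mathcal A_W$ be the $\sigma$-algebra generated by the characters $\mathrm e(\xi^\top\alpha)$ with $\xi\in W\cap\mathbb Z^k$, and let $p_W:=\mathbb P(A\mid\mathcal A_W)$. Assign $\omega\in A$ to a space $W\in\mathcal W$ maximizing $p_W(\omega)\sigma^{-j(W)}$, breaking ties by a fixed order. Call the parts $A_W$. The maximum is at least $p_0=\mathbb P(A)>\sigma^{-4d}$. Hence every non-empty part has $j(W)<4d$ and thus $\dim W\le4d^2$. If $W'$ is the sum of $W$ and the column space of some $\Xi\in\mathcal F$, then
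$$p_{W'}\le\sigma p_W\quad\text{on }A_W.\tag{8}$$

*Frequencies outside $H(W,L)$.* Fix non-empty parts $A_W$ and $B_L$, and let $\Xi\in\mathcal F\setminus H(W,L)$. Split $B$ into the classes on which the forms in $L$ are constant. Consider a class of size $b$, let $X$ be its intersection with $B_L$, and put
$$g(\alpha):=\sum_{z\in X}\mathrm e(\alpha^\top\Xi z).$$
Characters with frequency outside $W$ have conditional mean zero given $\mathcal A_W$. If $\Xi(z-z')\in W$ for $z,z'\in X$, then $z$ and $z'$ agree on $L+R(\Xi,W)\supsetneq L$. By (7),
$$\mathbb E\big[|g|^2\mid\mathcal A_W\big]\le\#\{(z,z')\in X^2:\Xi(z-z')\in W\}\le b^2/\tau .$$

Let $W'$ be as in (8), and let $u:=\mathbb P(A_W\mid\mathcal A_{W'})$. The event $\{p_{W'}\le\sigma p_W\}$ belongs to $\mathcal A_{W'}$ and contains $A_W$. Since $u\le p_{W'}$, it follows that $u\le\sigma p_W$ almost surely. Also $\mathbb E[u\mid\mathcal A_W]\le p_W$, so $\mathbb E[u^2\mid\mathcal A_W]\le\sigma p_W^2$. The function $g$ is $\mathcal A_{W'}$-measurable. The conditional Cauchy–Schwarz inequality therefore gives
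$$\mathbb E\big[\mathbf 1_{A_W}|g|\big]=\mathbb E\big[u|g|\big]\le\sqrt{\sigma/\tau}\;\mathbb P(A)\,b .$$
Summing over the classes, we obtain for the character $\chi_\Xi$ with frequency $\Xi$ that
$$\big|\langle\mathbf 1_{A_W\times B_L},\chi_\Xi\rangle\big|\le\Lambda^{-1/(8d)}\,\mathbb P(A)|B| .$$

The remaining frequencies add up to $\Phi_{H(W,L)}$, which is non-negative by Lemma 5(b). Summing over all parts and using $\Lambda>\Lambda_0$, we find
$$\langle\mathbf 1_{A\times B},\Phi\rangle\ge-|\mathcal W||\mathcal L|\,\|\widehat\Phi\|_1\,\Lambda_0^{-1/(8d)}\,\mathbb P(A)|B| .$$
For a sufficiently large constant $\Lambda_0$, the right-hand side is at least $-\gamma\mathbb P(A)|B|$. □

To cover non-linear constraints, we pass from rectangles to matrices of bounded rank.

**Lemma 7** *Let $\Phi$ and $\gamma$ be as in Lemma 6, and let $q\in\mathbb N$. There is a constant $C'$, independent of $n$, with the following property. If $T:\Omega\times[n]^d\to[0,r]$ is measurable, has finitely many distinct rows $T(\omega,\cdot)$ and has rank at most $q+1$, then*
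$$\langle T,\Phi+2\gamma\rangle\ge-C'n^{d-w}.$$

*Proof* Let $\zeta:=\gamma/\|\Phi+\gamma\|_\infty$. Normalize the non-zero rows in the $1$-norm. They lie in the unit ball of a normed space of dimension at most $q+1$. So they can be split into at most $(1+4/\zeta)^{q+1}$ classes of diameter at most $\zeta$.

In each class, choose a row whose original $1$-norm is largest. Replace every row of the class by the multiple of the chosen row with the same $1$-norm. The resulting matrix $T'$ is a sum of one term $u(\omega)v(z)$ per class, where $0\le u\le1$ and $0\le v\le r$. Each such term is $r$ times an average of indicator functions of rectangles. By Lemma 6,
$$\langle T',\Phi+\gamma\rangle\ge-(1+4/\zeta)^{q+1}rCn^{d-w}.$$
Furthermore, $\langle|T-T'|,1\rangle\le\zeta\langle T,1\rangle$, and so $\langle T-T',\Phi+\gamma\rangle\ge-\gamma\langle T,1\rangle$. Adding the two estimates proves the claim. □

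#### 3.2.5 The exact exponent

We can now prove the main result.

**Theorem 2** *Fix a connected graph $G$ with at least one edge, a box $D$, an order $q$ and $0<\eta\le1$. There are $c,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$. Let $\mathcal M$ be a Bin2 or Bin3 model of the products of $G$ with shared squares, built from any $\varepsilon$-family and any standard formulations. Then every description of order $q$ of an $\eta$-tight set $Q\supseteq\mathcal M$ has size at least*
$$c\,\varepsilon^{-(\operatorname{tw}(G)+1)/2}.$$
*In particular, this holds for $Q=\operatorname{conv}(\mathcal M)$.*

*Proof* Put $\delta=\gamma=\eta/(6r)$, and take $\Phi$ and the sets $O_t$ from Lemma 5. For $\omega=(\alpha,\beta)$, define
$$A_t(\omega):=\{v\in\ell_t([n]^d):\alpha v+\beta\ell_t\in O_t\}.$$
Then $\ell_t(z)\in A_t(\omega)$ if and only if $U(\omega,z)\ell_t\in O_t$. By Lemma 5(a), Lemma 2 applies and yields a conflict. The slack of its inequality (1) at a point of $\mathcal M$ over $x(z)$ is
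$$T(\omega,z)=\sum_{t\in I}\mathbf 1\{U(\omega,z)\ell_t\notin O_t\}-\eta\ \in[0,r].$$
Since $U(\omega,z)$ is uniform for each $z$, Lemma 5(c) gives
$$\langle T,\Phi+2\gamma\rangle\le(r\delta-\eta+2\gamma r)\,n^d=-\tfrac\eta2\,n^d.\tag{9}$$

Now take a description of $Q$ with feasible set
$$\widetilde Q=\{y\in\mathcal E: g_i(y)\in K_i,\ i\in[N]\},$$
where $\mathcal E$ is an affine space, the maps $g_i$ are affine and the sets $K_i\subseteq\mathbb R^q$ are convex. Replacing $K_i$ by $g_i(\widetilde Q)$ does not change $\widetilde Q$. After this replacement, a relative interior point of $\widetilde Q$ lies in the relative interior of $\mathcal E$ and of every $g_i^{-1}(K_i)$.

The support function of an intersection of convex sets with a common relative interior point is the infimal convolution of their support functions, and the infimum is attained [16, Corollary 16.4.1]. Hence every affine function that is non-negative on $\widetilde Q$ is a sum of $N+1$ affine functions that are non-negative on $\mathcal E,g_1^{-1}(K_1),\dots,g_N^{-1}(K_N)$, respectively. The first of these is constant on $\mathcal E$. The one belonging to $K_i$ is bounded below on a fibre of $g_i$, so it is an affine function of $g_i(y)$.

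Fix such a decomposition for the slack of each of the finitely many conflicts. For every $z$, fix a point of $\widetilde Q$ that projects to a point of $\mathcal M$ over $x(z)$. Evaluating at these points gives
$$T=T_0+T_1+\dots+T_N,$$
where each $T_i$ takes values in $[0,r]$, has finitely many distinct rows and has rank at most $q+1$. By Lemma 7 and (9),
$$(N+1)\,C'n^{d-w}\ge\tfrac\eta2\,n^d .$$
The theorem follows from $n=\lfloor\Delta/(40\sqrt\varepsilon)\rfloor-1$. □

Together with Lemma 1, this determines the order of growth.

**Corollary 1** *Fix a connected graph $G$ with at least one edge, and let $D=[0,1]^d$. Among all Bin2 or Bin3 models with shared squares, error at most $\varepsilon$ and standard formulations, the least size of a description of $\operatorname{conv}(\mathcal M)$ is $\Theta(\varepsilon^{-(\operatorname{tw}(G)+1)/2})$. This holds for linear descriptions and for descriptions of any fixed order.*

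**Remark 1** Adding the McCormick cuts may remove points from $\mathcal M$, but Theorem 2 also holds for the hull of the smaller model. The proof uses only the points over the grid $x(z)$. At these points, every McCormick inequality has slack at least $h^2-\varepsilon>0$.

### 3.3 Discussion and consequences for modelling

Table 1 collects the results. Its first row is attained by the multiple-choice formulation of a uniform triangulation, which is ideal [20].

**Table 1** Sizes for error $\varepsilon$ on the unit square or cube, with standard formulations in the univariate rows

| Model | Products | Simplices | Smallest hull description |
|---|---|---|---|
| Bivariate | one | $\Theta(\varepsilon^{-1})$ | $O(\varepsilon^{-1})$ |
| Bin1 | one | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ |
| Bin2, Bin3 | one, or a fixed tree | $O(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1})$ |
| Bin2, Bin3 | a fixed cycle | $O(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-3/2})$ |
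| Bin2, Bin3 | all pairs of $d$ variables | $O(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-d/2})$ |

In [3], the three reformulations differ by constant factors in the simplex bounds and in the volume of their relaxations. The size of the hull separates them by an order of growth. If each product is to be modelled ideally, Bin1 keeps its advantage over a bivariate model, whereas Bin2 and Bin3 lose it. Proposition 1 applies directly to the difference-of-convex model tested in [15], where it adds one cut for every four binary variables. We have not tested these cuts computationally.

For Bin2 and Bin3, the obstruction is already present in the conflict inequalities. A formulation of smaller order of growth cannot even imply all of them with the right-hand side weakened from $r-1$ to $r-0.01$. Cuts generated on demand are not affected by this bound.

## 4 Conclusion and open questions

We have determined the order of growth needed to make standard Bin2 and Bin3 models ideal. For a fixed connected graph of products on the unit cube, the exponent of $\varepsilon^{-1/2}$ is exactly the treewidth plus one. For a single product, the hull is therefore as large as a bivariate formulation, while Bin1 admits a hull description of linear size.

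The constant in Theorem 2 is extremely small, so the theorem gives no useful numerical bound at the accuracies used in practice. It also relies on the interpolation weights being affine functions of the variables, and thus says nothing about encodings such as the sawtooth formulation. Three questions remain open here: the exact exponent of Bin1 when several products are convexified jointly, the power of semidefinite constraints of growing dimension, and the cost of requiring only that the model stay sharp under branching.
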